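# Counting the Spurious Spikes of Total Variation Regularization Below the Stable Resolution Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** At low noise, the Beurling-LASSO returns exactly two spikes for a pair of point sources whose separation exceeds a stable resolution limit, which depends on the point spread function (PSF). This paper asks how many spikes it returns below that limit. For sources of opposite signs and a PSF with a sharp spectral cut-off, we show that the estimate is an alternating comb, and we compute its asymptotic length and amplitudes. With $N$ samples and a separation $\Delta$ slightly above $1/N$, the low-noise estimate has about $4/(\pi^2(N\Delta-1))$ spikes, whatever the shape of the PSF. As the regularization parameter $\lambda$ decreases, the count grows like $\lambda^{-1/3}$ at $\Delta=1/N$ and like $\lambda^{-1/2}$ at smaller separations. All three laws follow from one scalar equation.

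## 1 Introduction

Spike deconvolution recovers point sources from a blurred and noisy observation. Total variation (TV) regularization does so without being told how many sources there are, so the number of spikes it returns is itself an estimate. Existing theory gives conditions under which this number is correct. We determine it in the simplest situation where it is wrong.

### 1.1 Observation model

We use the model of Ferreira Da Costa and Chi [1]. The PSF $g$ has a Fourier transform $G$ supported in $[-B/2,B/2]$. Let $N=2n+1$ and $g_k=G(kB/N)$. A complex measure $\mu$ on $\mathbb T=\mathbb R/\mathbb Z$ is observed through
$$\Phi_g\mu=\Big(g_k\int e^{-2\pi ikt}\,\mathrm d\mu(t)\Big)_{|k|\le n}.$$
The data are $\mathbf z=\Phi_g\mu_\star+\mathbf w$, where $\mathbf w\in\mathbb C^N$ is noise and
$$\mu_\star=a\,\delta_{\Delta/2}-b\,\delta_{-\Delta/2},\qquad a,b>0.$$
Up to a translation and a common phase, this is the general pair of sources of opposite signs.

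### 1.2 Reconstruction and its resolution limit

The Beurling-LASSO estimate $\hat\mu$ minimizes
$$\tfrac12\|\mathbf z-\Phi_g\mu\|_2^2+\lambda\|\mu\|_{\rm TV}\tag{1}$$
over complex measures. Write $\gamma=N\Delta$. According to [1], for large $N$, small noise and suitable $\lambda$, the estimate has exactly two spikes when $\gamma$ exceeds a constant $\gamma^\star(g)$. For the ideal low-pass filter, $\gamma^\star\approx1.132$.

The classical obstruction to noiseless recovery of an opposite pair appears only at $\Delta<1/(2n)$, that is, at $\gamma\approx1$ [2]. Figure 1 of [1] shows two spurious spikes between these limits, at $\gamma=1.1$. How many appear as $\gamma$ approaches and crosses $1$? Does their number depend on the PSF, as $\gamma^\star$ does?

### 1.3 Overview of the main result

Let $g_e>0$ be the limit of $|G|$ at the edge of the band.

**Theorem 1 (main result, informal statement).** *Near and below $\gamma=1$, the estimate is a comb of alternating spikes with spacing $1/N$. To first order, their number and amplitudes depend on the PSF only through $\lambda/g_e^2$. For $a=b=1$ and $\Lambda=\lambda/(Ng_e^2)$, their number is the value $M_0$ in Table 1, provided $1\ll M_0\ll N$.*

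| Regime | Number of spikes $M_0$ |
|---|---|
| (a) $\gamma\in(0,1)$ fixed | $\big(8\gamma\cos(\pi\gamma/2)/(\pi\Lambda)\big)^{1/2}$ |
| (b) $\lvert\gamma-1\rvert^3\ll\Lambda$ | $\big(16/(\pi^2\Lambda)\big)^{1/3}$ |
| (c) $\gamma>1$ and $\Lambda\ll(\gamma-1)^3$ | $4/\big(\pi^2(\gamma-1)\big)$ |

*Table 1: Asymptotic number of spikes returned for two opposite unit sources.*

Row (c) is the low-noise regime of [1]. It shows that the number of spurious spikes diverges as $\gamma\downarrow1$, according to a law that does not involve the PSF. The formula gives $2.03$ at $\gamma=1.2$ and $4.05$ at $\gamma=1.1$, where Figure 1 of [1] shows two and four spikes. Our theorem is asymptotic and does not by itself imply this agreement.

### 1.4 Connections to related works

Candès and Fernandez-Granda [3] proved exact recovery of separated sources. Duval and Peyré [2] showed that the low-noise estimate concentrates near the *extended support*, the set where the minimal norm certificate has modulus one. Conditions for obtaining the correct number of spikes are given in [1, 2, 4], and for positive sources in [5]. The localization bounds of [6] control the mass of spurious spikes but not their number. The two-point resolution bounds of [7] do not describe the output of (1).

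The closest results concern the noiseless problem. Condat [8] and Debarre, Denoyelle and Fageot [9] show that a real solution taking both signs has at most $2n$ spikes. A close opposite pair attains this bound with a full alternating comb; see [8]. Duval and Peyré [10] count the extra spikes created by a thin grid, which is a different mechanism. We know of no earlier asymptotic count for (1) below its stable resolution limit.

Our proof uses the duality framework of [2, 11] and three classical devices. These are the partial fraction expansion behind M. Riesz's interpolation formula [12], the use of Jensen's inequality and outer functions in Szegő-type extremal problems, and the isolation of a quadrature weight by dividing out a zero.

### 1.5 Organization of the paper

Section 2 collects the prerequisites. Section 3 states the main theorem and Section 4 proves it. Section 5 derives Table 1, and Section 6 concludes. Three lemmas are proved in the appendices.

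## 2 Prerequisites

### 2.1 Mathematical notations

The proofs use the angle $x=2\pi t$, so the sources are at $\pm d$ with $d=\pi\Delta$. We set $\mathrm dm=\mathrm dx/2\pi$ and $\langle f,h\rangle=\Re\int\bar fh\,\mathrm dm$, with associated norm $\|\cdot\|$. The space of complex trigonometric polynomials of degree at most $k$ is $\mathcal P_k$. We write
$$D=\frac1n\frac{\mathrm d}{\mathrm dx},\qquad u(x)=\sin^2\frac x2,\qquad \mathcal Hf(x)=\mathrm{p.v.}\!\int f(x')\cot\frac{x-x'}2\,\mathrm dm(x').$$
The operator $\mathcal H$ has Fourier multiplier $-i\operatorname{sgn}k$. We will use the identity
$$\cot\frac{\pm d-x}{2}=-\frac{\sin x\pm\sin d}{2\,(u(x)-u(d))}.\tag{2}$$

For $P\in\mathcal P_k$, Bernstein's inequalities give $\|P'\|_\infty\le k\|P\|_\infty$ and $|P(z)|\le e^{k|\Im z|}\|P\|_\infty$. For real $P\in\mathcal P_n$ with $|P|\le1$, the Bernstein–Szegő inequality gives $P^2+(DP)^2\le1$ [12]. Constants $c,C>0$ depend only on $g$, and $A\ll A'$ means $A=o(A')$.

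### 2.2 Optimality conditions

We recall the standard duality for (1) [2, 11]. Minimizers exist, and they all have the same residual $\mathbf p=(\mathbf z-\Phi_g\hat\mu)/\lambda$. This vector is the projection of $\mathbf z/\lambda$ onto $\{\mathbf p:\|\Phi_g^*\mathbf p\|_\infty\le1\}$. A measure $\hat\mu$ is optimal exactly when the polynomial $Q=\Phi_g^*\mathbf p$ built from its residual satisfies
$$|Q|\le1,\qquad \hat\mu=Q\,|\hat\mu|.\tag{3}$$
In particular, $|Q|=1$ on the support of $\hat\mu$.

Suppose that $g$ is real and no $g_k$ vanishes. Let $W$ be the Fourier multiplier $W_k=|g_k|^{-2}$, and put $Y=WQ-\lambda^{-1}\sum_k(w_k/g_k)e^{ikx}$. The definition of $\mathbf p$ then reads
$$\Re\int\bar Z\,\mathrm d(\mu_\star-\hat\mu)=\lambda\langle Z,Y\rangle\qquad\text{for all }Z\in\mathcal P_n.\tag{4}$$

Let $Q_0$ be the dual polynomial for $\mathbf w=0$. It is the unique maximizer of
$$J(P)=\Re\big(aP(d)-bP(-d)\big)-\tfrac\lambda2\langle P,WP\rangle$$
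over $P\in\mathcal P_n$ with $|P|\le1$. It is real because $J(\bar P)=J(P)$. Since projections are nonexpansive,
$$\|Q-Q_0\|+\|Y-WQ_0\|\le C\|\mathbf w\|_2/\lambda.\tag{5}$$

## 3 Main Result

We assume that the PSF has a sharp cut-off.

**(H)** The function $g$ is real, $|G|$ is bounded above and away from zero on $(-B/2,B/2)$, and $g_e=\lim_{f\uparrow B/2}|G(f)|$ exists.

This covers the ideal low-pass filter, the truncated Gaussians and the prolate spheroidal wave functions of order zero considered in [1]. For $s>0$, put $\ell=\min(s,1)$ and
$$\Omega(s)=\frac1\pi\Big(\frac{\sqrt{1-\ell^2}}{\ell}-\arccos\ell\Big),\qquad M(s)=\frac{2N}{\pi}\arcsin\ell.$$
Let
$$V(\xi)=|ae^{i\xi}-be^{-i\xi}|=\sqrt{(a-b)^2+4ab\sin^2\xi}.$$
The length of the comb is determined by the *balance equation* for $s$:
$$\frac{\lambda s^2}{g_e^2}=\pi\Delta\,V'(\xi),\qquad \xi:=\pi\Delta\,(n-\Omega(s))\in(0,\pi/2).\tag{6}$$

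**Theorem 2 (The spurious comb).** *Fix a PSF satisfying (H). Let $N\to\infty$, with $a,b,\Delta,\lambda,\mathbf w$ depending arbitrarily on $N$. Suppose that $s$ solves (6), that $M=M(s)\to\infty$, and that*
$$\|\mathbf w\|_2=o\big(\lambda\sqrt{M/N}\big).\tag{7}$$
*Then, for large $N$, the minimizer of (1) is unique and is a finite sum $\sum_j\hat c_j\delta_{\hat t_j}$ with the following properties.*

1. *It has $(1+o(1))M$ spikes.*
2. *With $o(M)$ exceptions, each spike satisfies $|\sin\pi\hat t_j|\le s$, the next spike is at distance $(1+o(1))/N$, and the ratio of their signs is $-1+o(1)$.*
3. *If $\limsup s<1$, then with $o(M)$ exceptions,*
$$|\hat c_j|=(1+o(1))\,\frac{\lambda}{2Ng_e^2}\Big(\frac{s^2}{\sin^2\pi\hat t_j}-1\Big).$$

The theorem places no lower bound on $\lambda$. It covers combs that are short compared with the torus as well as those that fill it, which correspond to $s\ge1$. For short combs, equation (6) can be solved to first order.

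**Corollary 3.** *Assume (H), $a=b=1$ and $\|\mathbf w\|_2=o(\lambda\sqrt{M_0/N})$. In each regime of Table 1, if $1\ll M_0\ll N$, the estimate has $(1+o(1))M_0$ spikes.*

Section 5 also shows that the $o$ in (7) cannot be replaced by $O$.

## 4 Proof of Theorem 2

The proof has four steps.

1. We construct a feasible polynomial with an explicit envelope, and show that every steep feasible polynomial has a large envelope.
2. Comparing the two bounds identifies the envelope of the dual polynomial.
3. Counting the peaks of the dual polynomial bounds the number of spikes from above.
4. An exact formula for the mass at a critical point shows that almost every peak in the saturated region carries a spike.

### 4.1 Normalization and two extremal lemmas

Dividing $g$ and $\mathbf w$ by $g_e$, and $\lambda$ by $g_e^2$, leaves the minimizers unchanged. We therefore take $g_e=1$. Define
$$f_s=\min\big(1,s/\sqrt u\big),\qquad E=\|f_s\|^2.$$
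Integration by parts gives
$$\Omega(s)=\frac12\int\frac{\log(1/f_s)}{u}\,\mathrm dm.\tag{8}$$
Writing $\Omega=\Omega(s)$, we have $M\asymp n\ell$, $E\asymp\ell$, $\Omega\le1/\ell$ and $s^2\Omega\le\ell$. Hence $n\ell\to\infty$, $\Omega=o(n)$ and $d=\xi/(n-\Omega)=O(1/n)$.

The following lemmas are proved in Appendices A and B.

**Lemma 4.** *There is a real $P\in\mathcal P_n$ with $|P|\le1$ such that*
$$aP(d)-bP(-d)=V(\xi),\qquad 2\langle P,WP\rangle=E+o(\ell).$$

**Lemma 5.** *Let $P\in\mathcal P_n$ be real with $|P|\le1$, and put $F(z)=e^{inz}(P+iDP)(z)$. Then $|F|\le1$ for $\Im z\ge0$. If $|P(x_0)|<1$ and $P'(x_0)\ge(n-\omega)\sqrt{1-P(x_0)^2}$, then*
$$|F(x_0+iy)|\ge1-\omega\,(y+1/n)\qquad(y\ge0).$$

### 4.2 The envelope of the dual polynomial

Call a polynomial *negligible* if it lies in $\mathcal P_{2n}$ and its squared norm is $o(\ell)$. Both $D$ and $\mathcal H$ preserve this property. Write $Q_0=\sum q_ke^{ikx}$, and let
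$$F(z)=e^{inz}(Q_0+iDQ_0)(z)=\sum_{|k|\le n}(1-k/n)\,q_k\,e^{i(n+k)z}.$$

**Proposition 6.** *We have $\|Q_0\|^2=O(\ell)$ and $\big\||F|-f_s\big\|^2=o(\ell)$. The polynomials $Q-Q_0$, $D^2Q_0+Q_0$ and $Y-Q$ are negligible.*

*Proof.* We bound the same quantity from above and from below.

*Upper bound.* Let $\xi_1\in[0,\pi/2]$ be the positive part of $\frac12(\arcsin Q_0(d)-\arcsin Q_0(-d))$. Define $\omega$ by $\xi_1=d(n-\omega)$. By the Bernstein–Szegő inequality, $\arcsin Q_0$ is $n$-Lipschitz, so $0\le\omega\le n$. Moreover,
$$aQ_0(d)-bQ_0(-d)\le V(\xi_1).$$
For $\xi_1>0$ this follows by writing $Q_0(\pm d)=\sin(\varphi\pm\xi_1)$. For $\xi_1=0$ it follows from $Q_0(d)\le Q_0(-d)$.

The function $V'(\xi)/\xi=2ab\sin(2\xi)/(\xi V(\xi))$ decreases on $(0,\pi/2]$, so $V$ is a concave function of $\xi^2$. With $\chi=(\xi_1+\xi)/(2\xi)\ge\frac12$, equation (6) gives
$$V(\xi_1)-V(\xi)\le\chi\,V'(\xi)(\xi_1-\xi)=\chi\,\lambda s^2(\Omega-\omega).$$
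Comparing $J(Q_0)$ with the value of $J$ at the polynomial of Lemma 4 yields
$$2\langle Q_0,WQ_0\rangle+4\chi s^2(\omega-\Omega)\le E+o(\ell).$$
Thus $s^2\omega=O(\ell)$. Consequently $\omega=O(1/\ell)=o(n)$ and $\chi\to1$. We obtain $\|Q_0\|^2=O(\ell)$ and
$$2\langle Q_0,WQ_0\rangle+4s^2\omega\le E+4s^2\Omega+o(\ell).\tag{9}$$

*Removing the PSF.* Choose $\eta,y$ with $1/n\ll\eta\ll y\ll\ell$, and put $\rho_k=e^{-2\eta(n-|k|)}$. If $n-|k|\le\sqrt{n/\eta}$, then $W_k=1+o(1)$ by (H). Otherwise $\rho_k=o(1)$. Hence, uniformly in $k$,
$$W_k\ge\rho_k+c(1-\rho_k)-o(1),\qquad |W_k-1|^2\le C(1-\rho_k)+o(1).\tag{10}$$
Let $f(x)=|F(x+i\eta)|\le1$. Since $|q_{-k}|=|q_k|$,
$$\|f\|^2\le\sum(1+k^2/n^2)\rho_k|q_k|^2\le2\sum\rho_k|q_k|^2.$$
With $S=\sum(1-\rho_k)|q_k|^2$, it follows that
$$2\langle Q_0,WQ_0\rangle\ge\|f\|^2+cS-o(\ell).\tag{11}$$

*Lower bound.* The mean slope of $\arcsin Q_0$ on $[-d,d]$ is $n-\omega>0$. Lemma 5 therefore applies to $Q_0$ at some $x_0\in[-d,d]$. The function
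$$v(x)=\frac{s^2}{u(x-x_0)+\sinh^2(y/2)}$$
is $2s^2/\sinh y$ times the periodic Poisson kernel at $x_0+iy$. Subharmonicity of $\log|F|$ and $\omega y\to0$ give
$$\int2v\log\frac1f\,\mathrm dm\le\frac{4s^2}{\sinh y}\log\frac1{1-\omega(y+\eta+1/n)}=4s^2\omega+o(\ell).\tag{12}$$

On $(0,1]$, the function $r\mapsto r^2+2v\log(1/r)$ has second derivative at least $2$ and is minimized at $f_*=\min(1,\sqrt v)$. Thus
$$f^2+2v\log(1/f)\ge f_*^2\big(1+2\log(1/f_*)\big)+(f-f_*)^2.$$
Also $|1/f_*-1/f_s|\le C(|x_0|+y)/s=o(1)$, so $f_*=(1+o(1))f_s$ uniformly. Integrating, and using (8) and (12), we find
$$\|f\|^2+4s^2\omega\ge E+4s^2\Omega+\|f-f_*\|^2-o(\ell).\tag{13}$$

*Conclusion.* Together, (9), (11) and (13) give $S=o(\ell)$ and $\|f-f_s\|^2=o(\ell)$. Since $n\eta\ge1$, we have $1-|k|/n\le2(1-\rho_k)$. Parseval's identity now gives
$$\|F-F(\cdot+i\eta)\|^2+\|D^2Q_0+Q_0\|^2\le CS.$$
This proves the assertions about $|F|$ and $D^2Q_0+Q_0$. By (10), $WQ_0-Q_0$ is negligible. The remaining assertions follow from (5) and (7). ∎

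We also need two Hilbert transforms,
$$H_1=\mathcal H\,\Re\big(\overline{DQ}\,Y\big),\qquad H_2=\mathcal H\,\Re\big(\overline{iQ}\,Y\big).$$
The next lemma is proved in Appendix C.

**Lemma 7.** *The polynomials $2H_1-Q_0^2+(DQ_0)^2$ and $H_2$ are negligible.*

### 4.3 Counting the peaks

For $P\in\mathcal P_{2n}$, let $P^\sharp(x)=\sup_{|h|\le3\pi}|P(x+h/n)|$. Then
$$P^\sharp(x)\le|P(x)|+\int_{-3\pi}^{3\pi}|DP(x+h/n)|\,\mathrm dh,$$
so $\|P^\sharp\|\le C\|P\|$. Given $\varepsilon>0$, call a point $x$ *good* if:

- $P^\sharp(x)\le\varepsilon$ for $P=D^j(Q-Q_0)$ with $j=0,1,2$, for $P=D^2Q_0+Q_0$, and for the two polynomials of Lemma 7;
- $\big||F(x)|-f_s(x)\big|\le\varepsilon$;
- $f_s(x)\notin(1-\sqrt\varepsilon,1)$.

The last condition excludes a set of measure $O(\varepsilon^{1/4}\ell)$. By Chebyshev's inequality, we can let $\varepsilon\to0$ so slowly that the closed set $\mathcal G$ of good points has a complement of measure $o(\ell)$.

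At a good point, $\phi(h)=Q_0(x+h/n)$ satisfies $\phi''+\phi=O(\varepsilon)$ and $\phi(0)^2+\phi'(0)^2=|F(x)|^2$. Hence, for some phase $h_x$,
$$Q(x+h/n)=f_s(x)\cos(h-h_x)+O(\varepsilon),\qquad|h|\le3\pi.\tag{14}$$
This estimate holds with two derivatives in $h$, and it also holds for $Q_0$. When $f_s(x)\ge1/3$, the critical points of $|Q|^2$ in this window are therefore simple. In the variable $h$, they are $O(\varepsilon)$-perturbations of the points of $h_x+\frac\pi2\mathbb Z$, and are alternately maxima and minima.

By (14), the nonnegative polynomial $1-|Q|^2\in\mathcal P_{2n}$ is not identically zero. It thus has at most $2n$ distinct zeros. All minimizers are supported on these zeros and have the same image under $\Phi_g$. They coincide, since the corresponding Vandermonde matrix is injective.

Let $I=\{f_s=1\}$, an arc of length $4\arcsin\ell$. Call a local maximum of $|Q|$ a *tooth* if it lies within $\pi/n$ of $\mathcal G\cap I$. By (14), distinct teeth are at least $(\pi-o(1))/n$ apart, and every point of $\mathcal G\cap I$ is within $(\pi/2+o(1))/n$ of a tooth. It follows that every arc $I'\subset I$ contains
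$$n|I'|/\pi+o(M)\quad\text{teeth}.\tag{15}$$
Only $O(1)$ teeth lie outside $I$, so there are $(1+o(1))M$ in all. Comparing this count with the minimal spacing shows that all but $o(M)$ of the gaps between consecutive teeth equal $(\pi+o(1))/n$. By (14), the values of $Q$ at the two ends of such a gap have ratio $-1+o(1)$.

We claim that all but $o(M)$ spikes are teeth. Near a good point outside $I$, (14) gives $|Q|\le1-\sqrt\varepsilon+O(\varepsilon)<1$. Hence a spike within $\pi/n$ of $\mathcal G$ is a tooth.

Any other spike lies in a component of the complement of $\mathcal G$ of length $L\ge2\pi/n$. Within $\pi/n$ of an endpoint of this component there is a point $x'$ with $|Q(x')|\le1/2$. Apply Jensen's formula to the entire extension of $1-|Q|^2$ on the disc of radius $2eL$ about $x'$. It has at most
$$4enL+\log(4/3)\le CnL$$
zeros within distance $2L$ of $x'$. The lengths $L$ sum to $o(\ell)$, which proves the claim.

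### 4.4 The mass carried by a peak

It remains to show that almost every tooth is a spike.

**Lemma 8.** *There are real numbers $A_1,A_2$ with the following property. Let $\alpha,\beta\in\mathbb R$, and suppose that $X=\alpha DQ+i\beta Q$ vanishes at $x_*\ne\pm d$. Then the mass $m_*=|\hat\mu|(\{x_*\})$ satisfies*
$$-\frac{4nm_*}{\lambda}\Re\big(\overline{DX}\,Q\big)(x_*)=\frac{\alpha A_1+\beta A_2+\langle X,Y-Q\rangle\sin x_*}{u(x_*)-u(d)}-2(\alpha H_1+\beta H_2)(x_*).\tag{16}$$

*Proof.* The function $\Re(\bar XQ)=\frac\alpha2D|Q|^2$ has mean zero and vanishes on the support of $\hat\mu$. By (3), taking $Z=X$ in (4) gives
$$\Re\big(aX(d)-bX(-d)\big)=\lambda\langle X,Y-Q\rangle.$$
Define $A_1,A_2$ by the identity, linear in $(\alpha,\beta)$,
$$\sin d\;\Re\big(aX(d)+bX(-d)\big)=\lambda(\alpha A_1+\beta A_2).$$
Now take $Z(x)=X(x)\cot\frac{x-x_*}2$ in (4). It belongs to $\mathcal P_n$ because $X(x_*)=0$. Every spike other than $x_*$ again contributes zero, so
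$$\Re\int\bar Z\,\mathrm d\hat\mu=2nm_*\Re\big(\overline{DX}\,Q\big)(x_*).$$
Also $\langle Z,Y\rangle=-(\alpha H_1+\beta H_2)(x_*)$. Evaluating $\Re\int\bar Z\,\mathrm d\mu_\star$ by (2) gives (16). ∎

Fix $\tau\in(0,1/4)$. Consider the critical points $x_*$ of $|Q|^2$ that lie within $\pi/n$ of $\mathcal G$ and satisfy
$$\tau\ell\le\sqrt{u(x_*)}\le2\ell.$$
In this range $f_s\ge1/2$, and $f_s$ varies by $o(1)$ over distances $O(1/n)$. By (14), every subarc of length comparable to $\ell$ contains both maxima and minima of this kind.

At such a point, $\Re(\bar Q\,DQ)=0$, so $DQ$ and $iQ$ are linearly dependent over $\mathbb R$ and Lemma 8 applies. We have $u(d)=o(u(x_*))$. For bounded $\alpha,\beta$, Proposition 6 also gives $\langle X,Y-Q\rangle\sin x_*=o(\ell^2)$.

At a minimum, $Q=o(1)$ and $|DQ|=f_s+o(1)$. We may take $\beta=1$ and $\alpha=o(1)$. Here $m_*=0$, $H_1=O(1)$ and $H_2=o(1)$, so (16) gives
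$$A_2=o(|A_1|+\ell^2).$$

At a maximum we may take $\alpha=1$ and $\beta=o(1)$. Both $-\Re(\overline{DX}Q)$ and $2H_1$ equal $f_s(x_*)^2+o(1)$. Therefore, uniformly over these maxima,
$$(1+o(1))\,f_s(x_*)^2\,\frac{4nm_*}\lambda=(1+o(1))\frac{A_1}{u(x_*)}-f_s(x_*)^2+o(1).\tag{17}$$

Choose a maximum with $(1-\tau/2)\ell\le\sqrt u\le\ell$. There $f_s=1$ and $m_*\ge0$, so
$$A_1\ge(1-o(1))(1-\tau/2)^2\ell^2.$$
Substituting this into (17) shows that $m_*>0$ at every tooth with $\tau\ell\le\sqrt u\le(1-\tau)\ell$. By (15), the other teeth number $O(\sqrt\tau M)+o(M)$. Letting $\tau\to0$ slowly proves assertions 1 and 2.

If $\limsup s<1$, we can also choose a maximum at which $f_s$ is bounded away from $1$. There $m_*=0$ and $uf_s^2=s^2$, so (17) gives $A_1=(1+o(1))s^2$. Applying (17) at the teeth proves assertion 3. ∎

## 5 The Three Regimes

*Proof of Corollary 3.* Write $s=\pi K/(2N)$ with $K\in[M_0/2,2M_0]$. Then $s\to0$, $M(s)\sim K$, and $\Omega(s)=\frac1{\pi s}-\frac12+O(s)$. Since $V(\xi)=2\sin\xi$, equation (6) becomes
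$$\pi\Lambda K^2=8\gamma\cos\xi,\qquad \xi=\frac{\pi\gamma}2-(1+o(1))\frac{2\gamma}{\pi K}.\tag{18}$$
In regime (a), $\cos\xi\to\cos(\pi\gamma/2)$. In regimes (b) and (c), $\gamma\to1$ and
$$\cos\xi=\frac2{\pi K}-\frac\pi2(\gamma-1)+o(1/K).$$
The term $\gamma-1$ is $o(1/K)$ in (b), and $\Lambda K^2$ is $o(1/K)$ in (c).

In each case, for every fixed small $\tau>0$, the difference $\pi\Lambda K^2-8\gamma\cos\xi$ eventually changes sign between $(1-\tau)M_0$ and $(1+\tau)M_0$. Hence (18) has a solution $K\sim M_0$. At this solution $\cos\xi>0$, so $\xi\in(0,\pi/2)$, and Theorem 2 applies. ∎

**Sharpness of the noise condition.** In regime (c), choose $s$ so that $\xi=\pi/2$. The same expansion gives $M(s)\sim M_0$. The proof of Lemma 4 uses only $d=O(1/n)$ and $n\ell\to\infty$. It therefore gives a feasible $P=\Phi_g^*\mathbf p$ with $P(\pm d)=\pm1$ and $\|\mathbf p\|_2=O(\sqrt{M_0/N})$.

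For the noise $\mathbf w=\lambda\mathbf p$, the two-spike measure $\mu_\star$ satisfies (3) and is optimal. Thus Theorem 2 fails if $o$ is replaced by $O$ in (7).

## 6 Conclusions

Near and below the separation $1/N$, the Beurling-LASSO turns an opposite pair of sources into an alternating comb whose length is determined by (6). For PSFs with a sharp cut-off, the stable resolution limit depends on the whole spectrum, while the first-order description of a long comb depends only on the value at the band edge.

The argument does not cover spectra that vanish at the edge, such as the triangular and circular filters of [1]. It also leaves open other relative phases of the sources, and the size of the error term in the count.

## Appendix A: Proof of Lemma 4

Choose an integer $\nu$ with $1/\ell\ll\nu\ll n$. It suffices to find an even $T\in\mathcal P_{2\nu}$ with $0<T\le1$, $T(d)=1$, $\int T\,\mathrm dm=E+o(\ell)$, and
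$$\omega[T]:=\frac{\sin d}{4d}\int\frac{\log(1/T)}{u-u(d)}\,\mathrm dm=\Omega(s).\tag{19}$$
Indeed, by the Fejér–Riesz theorem, $U=\exp\frac12(\log T+i\mathcal H\log T)$ is a polynomial of degree at most $2\nu$ in $e^{ix}$. By (2) and (19), $U(\pm d)=e^{\pm id\Omega}$.

Put $P=\Re(\zeta e^{-inx}U)$ with $|\zeta|=1$. Then $|P|\le1$ and $P(\pm d)=\Re(\zeta e^{\mp i\xi})$, so a suitable $\zeta$ gives the value $V(\xi)$. The frequencies of $P$ satisfy $n-2\nu\le|k|\le n$, and hence $2\langle P,WP\rangle=(1+o(1))\int T\,\mathrm dm$.

If $s\ge1$, take $T=1$. Suppose now that $s<1$. For $\sigma\in[s/2,2s]$, let $r=1-\sqrt{1-f_\sigma^2}$, let $R$ be its Fejér mean of degree $\nu$, and set
$$T_\sigma=1-\big(1-R/R(d)\big)^2.$$
All estimates below are uniform in $\sigma$, and $x$ ranges over $[-\pi,\pi]$.

*Approximation.* The function $1/f_\sigma$ is $(1/s)$-Lipschitz, $f_\sigma^2/2\le r\le f_\sigma^2$, and $r$ has total variation at most $2$. Thus
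$$\|r(\cdot+h)-r\|_\infty\le C\sqrt{|h|/s},\qquad\|r(\cdot+h)-r\|_1\le C\min(|h|,s),$$
and $r(x+h)\ge f_\sigma(x)^2/8$ for $|h|\le s$.

The Fejér kernel has mass at most $C/(\nu h)$ outside $[-h,h]$. It follows that $\|R-r\|_\infty=o(1)$, $\|R-r\|_1=o(s)$ and $R\ge cf_\sigma^2$. Since $r=1$ on $[-s,s]$, we also have $0\le1-R\le C/(\nu s)$ on $[-s/2,s/2]$, an interval containing $d$. Consequently
$$cf_\sigma^2\le T_\sigma\le1,\qquad\|T_\sigma-f_\sigma^2\|_\infty=o(1),\qquad\|T_\sigma-f_\sigma^2\|_1=o(s).\tag{20}$$

*The integral in (19).* Since $R'(0)=0$ and $\|R''\|_\infty\le\nu^2$,
$$|R(x)-R(d)|\le\min\big(C/(\nu s),\ \nu^2|x^2-d^2|\big)\qquad(|x|\le s/2).$$
On this interval, the integrand is bounded in modulus by $C(R-R(d))^2/|x^2-d^2|$. Splitting at $|x|=x_1:=2d+\nu^{-1}(\nu s)^{-1/2}$ bounds its contribution by
$$C\Big(\frac{x_1\nu}{s}+\frac1{\nu^2s^2x_1}\Big)=o(1/s).$$
Outside this interval, $u-u(d)=(1+o(1))u$. For fixed $L\ge1$, (20) gives $\log(T_\sigma/f_\sigma^2)=o(1)$ on $|x|\le Ls$. The region $|x|>Ls$ contributes at most $C(1+\log L)/(Ls)$ to both (19) and (8). Letting $L\to\infty$, we conclude that
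$$\omega[T_\sigma]=\Omega(\sigma)+o(1/s).$$

*Choice of $\sigma$.* For $\sigma<1$ we have $\Omega'(\sigma)=-\sqrt{1-\sigma^2}/(\pi\sigma^2)$. For $\sigma\ge1$ we have $T_\sigma=1$ and $\omega[T_\sigma]=0$. Thus, for each fixed $\tau\in(0,1/2)$ and large $N$,
$$\omega[T_{(1+\tau)s}]\le\Omega(s)\le\omega[T_{(1-\tau)s}].$$
The polynomial $T_\sigma$ is positive and depends continuously on $\sigma$, so $\omega[T_\sigma]=(\mathcal H\log T_\sigma)(d)/(2d)$ is continuous. Hence (19) holds exactly for some $\sigma=(1+o(1))s$. For this $\sigma$, (20) gives $\int T_\sigma\,\mathrm dm=E+o(\ell)$. ∎

## Appendix B: Proof of Lemma 5

The function $F$ is a polynomial in $e^{iz}$. It is bounded by $1$ on $\mathbb R$ by the Bernstein–Szegő inequality, and hence on the upper half-plane. Put
$$\psi(z)=n(z-x_0)+\arcsin P(x_0),\qquad\Theta=\frac{\sin\psi-P}{\cos\psi}.$$
Then $\Theta(x_0)=0$ and $\Theta'(x_0)\le\omega$.

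As a function of $e^{iz}$, $\Theta$ is rational and regular at $0$ and $\infty$. Let $\theta_j$ be the $2n$ zeros of $\cos\psi$ in a period. The residue of $\Theta$ at $z=\theta_j$ is $-b_j$, where
$$b_j=\big(1-P(\theta_j)\sin\psi(\theta_j)\big)/n\ge0.$$
Therefore
$$\Theta'(z)=\sum_j\frac{b_j}{4\sin^2((z-\theta_j)/2)}.$$
Since $|\sin(\alpha+i\beta)|\ge|\sin\alpha|$ for real $\alpha,\beta$, we obtain $|\Theta'(x_0+iy)|\le\Theta'(x_0)\le\omega$. Integrating gives $|\Theta(x_0+iy)|\le\omega y$.

Finally, differentiating $P=\sin\psi-\Theta\cos\psi$ gives
$$e^{i\psi}(P+iDP)=i-\Theta-\frac{i\Theta'}{2n}\big(1+e^{2i\psi}\big).$$
The left side has modulus $|F|$, and $|e^{2i\psi}|\le1$ on the upper half-plane. The lemma follows. ∎

## Appendix C: Proof of Lemma 7

The polynomials $Q,Q_0,DQ,DQ_0$ are bounded by $1$. Put $\phi=Q_0\,DQ_0$. By Proposition 6, both $\Re(\overline{DQ}\,Y)-\phi$ and $\Re(\overline{iQ}\,Y)=\Re(\overline{iQ}\,(Y-Q))$ are negligible. This settles $H_2$.

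With the negligible polynomial $r=D^2Q_0+Q_0$, we compute
$$D\phi=(DQ_0)^2-Q_0^2+Q_0r,\qquad D^2\phi+4\phi=2r\,DQ_0+D(Q_0r).$$
Thus $D^2\phi+4\phi$ is negligible. On $\mathcal P_{2n}$, the multiplier of $2\mathcal H+D$ has modulus $2-|k|/n\le4-k^2/n^2$. Hence $2\mathcal H\phi+D\phi$ is negligible too, which proves the assertion about $H_1$. ∎
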